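\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cross-point locking of plane wave least-squares discretizations on square meshes and the size of the adaptive BDDC coarse space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the experiments of Peng, Wang and Shu, the adaptive deluxe BDDC coarse space for the plane wave least-squares (PWLS) method grows with the frequency in a constant medium, but not in a random one. We identify a mechanism that has this effect. We consider square meshes with $\kappa h$ between fixed positive bounds and $p$ equispaced plane waves per element. Suppose that the mixed difference of $\kappa^2h^2$ is bounded away from zero at all mesh vertices, or that the element values are independent with bounded densities. Then, for any tolerance larger than one, the (expected) number of primal unknowns per interface is bounded by a power of $p$, independently of the frequency and of the subdomain size. The cause is a spectral gap which the cross points of the medium create in the PWLS form, and which also damps the discrete solution. For a class of periodic media that includes every checkerboard with $\kappa h\le2$, we prove that the gap is $p^{-15/2+o(1)}$. In these media PWLS needs at least $N^{4/15-o(1)}$ plane waves per element to compute a Bloch wave on an $N\times N$ mesh with relative $L^2$ error $1/4$.
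\end{abstract}

\begin{keyword}
Helmholtz equation, plane wave discretization, adaptive BDDC, random medium, cross point, locking
\MSC[2010] 65N30 \sep 65N55 \sep 35J05
\end{keyword}

\maketitle

\section{Introduction}

Plane wave methods approximate a solution of the Helmholtz equation by functions that solve the equation exactly on each element \cite{HMP}. The plane wave least-squares (PWLS) method \cite{MW,HY} minimizes the jumps between elements together with the boundary residual, and so leads to a Hermitian positive definite system. For a constant wave number, solutions that extend analytically beyond the elements are approximated exponentially fast in the number $p$ of plane waves \cite{MHP}. Methods of this kind are also applied to piecewise constant media, including periodic ones \cite{MP,Ts}.

Balancing domain decomposition by constraints (BDDC) \cite{Do} can be made adaptive by selecting its primal unknowns from local eigenvalue problems \cite{MS,KCW}. Peng, Wang and Shu \cite{PWS} constructed such a preconditioner for PWLS and bounded its condition number by a multiple of the tolerance $\Theta$. A three-dimensional version is given in \cite{PSWZ}. These bounds do not say how many primal unknowns are selected. Both papers report that the number grows with the wave number, a difficulty shared by spectral coarse spaces for finite element Helmholtz systems \cite{DFLPT}.

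One experiment in \cite{PWS} does not follow this pattern. Tables 2 and 4 there give the following average numbers of primal unknowns per interface, for deluxe scaling and with the same $p$ and the same number of elements in both rows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
angular frequency & $20\pi$ & $40\pi$ & $80\pi$ & $160\pi$\\\hline
constant medium & 26.63 & 39.79 & 67.00 & 119.54\\\hline
elementwise random medium & 30.71 & 28.63 & 32.75 & 33.38\\\hline
\end{tabular}
\end{center}
In a layered medium the number again grows. Why should the roughest medium have a coarse space that does not grow with the frequency, and does this reflect the wave problem or its discretization?

The aim of this paper is to answer this question on square meshes with $\kappa h$ between fixed positive bounds. At a vertex where the mixed difference of $\kappa^2$ is nonzero, every nontrivial solution is singular. Plane waves cannot reproduce the singularity, so a discrete function with small jumps must itself be small. We call this \emph{cross-point locking}. We treat media whose mixed differences are bounded away from zero at all vertices, and media with independent element values of bounded density. The results are as follows.

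First, for every $\Theta>1$ the number of primal unknowns on an interface, or its expectation, is at most $Cp^A$, where $C$ and $A$ do not depend on the frequency or on the subdomain size (Theorem \ref{thm:count}). Second, the PWLS form has a spectral gap, and the PWLS solution decays exponentially away from the boundary (Theorem \ref{thm:damp}). The gap is at least a negative power of $p$. In the random case this holds with high probability and up to an arbitrarily small power of the number of elements. Third, for a class of periodic media containing every checkerboard with $\kappa h\le2$, the gap is $p^{-15/2+o(1)}$ (Theorem \ref{thm:sharp}). These media carry undamped Bloch waves, so in them the decay is a numerical artefact. Computing such a wave accurately on an $N\times N$ mesh requires $p\ge N^{4/15-o(1)}$ (Corollary \ref{cor}), so logarithmic growth of $p$ is not enough.

Several ingredients come from earlier work. The failure of smoothness at a corner of a penetrable medium underlies the theorem that corners scatter \cite{BPS,EH}. Our Lemma \ref{lem:jet} is a quantitative version, for four quadrants, of the Taylor series argument of Elschner and Hu \cite{EH}. The use of the Carleman exponent $4/3<2$ in a random medium goes back to Bourgain and Kenig \cite{BK}, and the decay argument is that of Agmon \cite{Ag}. Algebraic approximation rates governed by exterior angles were obtained by Melenk \cite{Me} through Vekua's theory, which we combine with the pseudoanalytic extension of Dyn'kin \cite{Dy}. Numerical dispersion and dissipation of plane wave methods in constant media are studied in \cite{GH}. We know of no earlier coercivity estimate for a Trefftz form that is caused by cross points.

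Section 2 describes the discretization and the adaptive eigenvalue problem. Section 3 contains the estimates near a cross point. The coarse space and the damping are analyzed in Section 4, and the sharp exponent is determined in Section 5. Section 6 concludes.

\section{Plane wave least-squares formulation and adaptive constraints}

\subsection{Model problem}

We measure lengths in units of the mesh size $h$. The elements are the closed unit squares $K_{ij}$ centred at $(i,j)\in\mathbb Z^2$. The distance between two elements is the maximum-norm distance between their centres. We write $Q(x,t)$ for the closed square with centre $x$ and half side $t$, and $Q(K,t)$ if $x$ is the centre of $K$.

Let $\Omega$ be the interior of $\bigcup_{0\le i,j\le N}K_{ij}$, where $N\ge2$, and consider
\begin{equation}\label{model}
\Delta u+k^2u=0\ \text{ in }\Omega,\qquad (\partial_{\bf n}+ik)u=g\ \text{ on }\partial\Omega .
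\end{equation}
The scaled wave number $k=\kappa h$ takes a constant value $k_K\in[k_{\min},k_{\max}]$ on each element of the plane, with $k_{\min}>0$. At fixed resolution, raising the frequency means increasing $N$.

If $K_1,\dots,K_4$ are the elements at a vertex $z$, counterclockwise from the upper right, we set
\[
\delta_z=k_{K_1}^2-k_{K_2}^2+k_{K_3}^2-k_{K_4}^2 .
\]
This mixed difference vanishes in constant and in layered media. We consider two classes of media.
\begin{description}
\item[(D)] $|\delta_z|\ge\delta_0>0$ at every vertex.
\item[(R)] The $k_K^2$ are independent random variables with densities bounded by $b_0$.
\end{description}
Constants $c,C$ may depend on $k_{\min}$, $k_{\max}$, on $\delta_0$ or $b_0$, and on parameters that have been fixed. They never depend on $p$, on $N$ or on the subdomain size.

\subsection{Discretization}

Let $P_K$ be the span of $e^{ik_K(x_1\cos\theta_l+x_2\sin\theta_l)}$, where $\theta_l=2\pi l/p$ and $0\le l<p$. Let $V_p$ be the space of functions on the plane that belong to $P_K$ on each $K$. Put $\|v\|_K=\|v\|_{H^2(K)}$ and
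\[
E(v;U)=\sum_{\text{edges }e}\int_{e\cap U}\big(\alpha_e|[v]|^2+\beta_e|[\partial_{\bf n}v]|^2\big),\qquad E(v)=E(v;\mathbb R^2),
\]
where $[\,\cdot\,]$ is the jump. The weights of \cite{PWS} become $\alpha_e=1+k_e$ and $\beta_e=k_e^{-2}+k_e^{-1}$, with $k_e$ the mean of $k$ on the two sides of $e$. We only use that they lie between positive constants. The PWLS solution $u_h\in V_p|_\Omega$ minimizes
\[
E(v;\Omega)+\int_{\partial\Omega}(k^{-2}+k^{-1})\,|(\partial_{\bf n}+ik)v-g|^2 .
\]

The \emph{depth} of $K_{ij}$ is $\min(i,j,N-i,N-j)$. We define the \emph{gap}
\begin{equation}\label{gap}
\gamma_p=\inf\frac{E(v)}{\sum_K\|v\|_K^2},
\end{equation}
where $v\ne0$ runs over the compactly supported functions in $V_p$. The infimum over those $v$ that vanish except on elements of positive depth is denoted by $\gamma_p(\Omega)$. By the trace theorem, $\gamma_p\le\gamma_p(\Omega)\le C$.

Let $0\le\chi\le1$ be constant on each element, and let $d_K\chi$ be its largest jump across the edges of $K$ that meet $U$. Then $\chi v\in V_p$. The identity $\chi_Kv_K-\chi_{K'}v_{K'}=\chi_{K'}(v_K-v_{K'})+(\chi_K-\chi_{K'})v_K$ gives
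\begin{equation}\label{cut}
E(\chi v;U)^{1/2}\le E(v;U)^{1/2}+C\Big(\sum_K(d_K\chi)^2\|v\|_K^2\Big)^{1/2}.
\end{equation}
In a constant medium, cutting off a single plane wave shows that $\gamma_p=0$.

\subsection{The adaptive eigenvalue problem}

Let $n\ge2$ divide $N$. The lines $x_1=jn$ and $x_2=jn$, $0<j<N/n$, split $\Omega$ into subdomains. As in \cite{PWS}, they pass through the elements. An element at which two lines cross carries $p$ primal unknowns. The other elements cut by a common side of two subdomains $D^\pm$ form an interface $F$.

The local form of $D^\pm$ is $E(\cdot\,;D^\pm)$ plus its part of the boundary term with $g=0$. For data $q\in\prod_{K\in F}P_K$, let $\bar S^\pm(q)$ be the minimum of this form over all functions that equal $q$ on $F$. Let $S^\pm(q)$ be the minimum over those that also vanish on all other cut elements. The parallel sum of two nonnegative Hermitian forms satisfies
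\begin{equation}\label{par}
(S^-:S^+)(q)=\min_{q^-+q^+=q}\big(S^-(q^-)+S^+(q^+)\big),
\end{equation}
and a minimizer can be chosen linearly in $q$ \cite{AD}.

With deluxe scaling, the eigenvalue problem of \cite{PWS} is the pencil of the forms $S^-:S^+$ and $\bar S^-:\bar S^+$. The number $\nu_F$ of primal unknowns on $F$ is the number of eigenvalues larger than $\Theta$, infinite ones included. By the min-max principle, $\nu_F$ is at most the codimension of any subspace on which $S^-:S^+\le\Theta\,\bar S^-:\bar S^+$.

\section{Auxiliary estimates near a cross point}

Erd\'elyi \cite[Theorems 2.3 and 9.1]{Er} proved that $f(t)=\sum_{l=1}^mc_le^{i\lambda_lt}$, with real $\lambda_l$, satisfies on $(0,1)$
\begin{equation}\label{erd}
\|f\|_{L^\infty}\le\frac{\pi m}{2}\|f\|_{L^2},\qquad
\|f'\|_{L^\infty}\le C\Big(m^5+\sum_l\lambda_l^2\Big)^{1/2}\|f\|_{L^\infty}.
\end{equation}
Define
\[
\cJ_s(v;U)=\max_e\big(\|[v]\|_{C^s(e\cap U)}+\|[\partial_{\bf n}v]\|_{C^s(e\cap U)}\big).
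\]
The jumps of $v\in V_p$ are exponential sums with at most $2p$ terms and bounded frequencies. Applying \eqref{erd} on half edges, we get
\begin{equation}\label{JE}
\cJ_s(v;U)\le(Cp)^{3s+1}E(v;U)^{1/2}
\end{equation}
whenever $U$ is a union of squares $Q(z,\frac12)$ centred at vertices. This includes $U=Q(K,L)$ for an integer $L$.

The first lemma is the source of the locking: the jumps control the Taylor coefficients of the function itself.

\begin{lemma}\label{lem:jet}
Let $z$ be a vertex of $K$, let $0<\delta\le\min(1,|\delta_z|)$, and let $M\ge0$ be an integer. For $v\in V_p$ and $|\alpha|\le M$,
\[
|\partial^\alpha(v|_K)(z)|\le(M+2)^{C(M+1)}\delta^{-M-1}\cJ_{M+2}(v;Q(z,\tfrac12)).
\]
\end{lemma}

\begin{proof}
Write $\cJ$ for the last factor. In polar coordinates at $z$, the Taylor series of $v$ in the four quadrants define an expansion $\sum_jr^jh_j(\theta)$. With $h_{-1}=h_{-2}=0$, we have $h_j''+j^2h_j=-k^2h_{j-2}$ on each open quarter circle. Up to sign, the jumps of $h_j$ and $h_j'$ are Taylor coefficients of $[v]$ and $[\partial_{\bf n}v]$. They are bounded by $\cJ$ if $j\le M+2$. Let $\hat h(l)=\int_0^{2\pi}he^{-il\theta}d\theta$. Two integrations by parts give
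\begin{equation}\label{four}
\big|(j^2-l^2)\hat h_j(l)+\widehat{k^2h_{j-2}}(l)\big|\le4(1+|l|)\cJ,\qquad j\le M+2 .
\end{equation}

Fix $j\le M$ and split $h_j=ae^{ij\theta}+be^{-ij\theta}+h_j^\perp$ orthogonally, with $b=0$ if $j=0$. For $|l|\ne j$ we have $|j^2-l^2|\ge\frac12(1+|l|)\,|j-|l||$. Hence, in the norm of $L^2(0,2\pi)$,
\[
\|h_j^\perp\|\le C(\|h_{j-2}\|+\cJ).
\]
Next use \eqref{four} with $j+2$ in place of $j$ and $l=\pm(j+2)$. Its first term vanishes, and we obtain
\[
\big|a\,\widehat{k^2}(2)+b\,\widehat{k^2}(2j+2)\big|+\big|a\,\widehat{k^2}(-2j-2)+b\,\widehat{k^2}(-2)\big|
\le C\big(\|h_j^\perp\|+(j+1)\cJ\big).
\]
Direct integration shows that $\widehat{k^2}(2m)=\delta_z/(im)$ for odd $m$ and $\widehat{k^2}(2m)=0$ for even $m\ne0$. So the left side is at least $\frac12|\delta_z|(|a|+|b|)$. Therefore
\[
\|h_j\|\le C\delta^{-1}\big(\|h_{j-2}\|+(j+1)\cJ\big),
\]
and $\|h_j\|\le(C/\delta)^{j+1}\cJ$ by induction.

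The first inequality in \eqref{erd} now bounds the polynomial $r^jh_j$ on a quarter of the unit disc, with an extra factor $C(j+1)$. Markov's inequality for polynomials, applied in each variable on an inscribed square, bounds its derivatives of order $j$ with an extra factor $(C(j+1)^2)^j$.
\end{proof}

\begin{lemma}\label{lem:crude}
For $K,z,\delta$ as in Lemma \ref{lem:jet} and $v\in V_p$,
\[
\|v\|_K\le(2p/\delta)^{Cp}\,E(v;Q(z,\tfrac12))^{1/2}.
\]
\end{lemma}

\begin{proof}
Take $z$ as the origin, and let $c_l$ be the plane wave coefficients of $v|_K$. Then
\[
(\partial_1-i\partial_2)^j(v|_K)(z)=(ik_K)^j\sum_lc_le^{-ij\theta_l},\qquad 0\le j<p .
\]
Invert this discrete Fourier transform, use $\|v\|_K\le C\sum_l|c_l|$, and apply Lemma \ref{lem:jet} with $M=p-1$ together with \eqref{JE}.
\end{proof}

The constant in Lemma \ref{lem:crude} is superexponential in $p$. To obtain a power of $p$, we use only a bounded number of Taylor coefficients and recover the rest by unique continuation. For this we first remove the jumps.

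\begin{lemma}\label{lem:corr}
Let $M\ge0$, let $0<\delta\le1$, and let $Z$ be a set of vertices with $|\delta_z|\ge\delta$. For each $v\in V_p$ there is an elementwise smooth function $w$ with the following properties. The difference $v-w$ belongs to $C^1(\mathbb R^2)$, its elementwise derivatives of order at most $M$ vanish on $Z$, and
\[
\|w\|_{C^{M+2}(K)}\le C_M\delta^{-M-1}\cJ_{M+2}(v;Q(K,2))\quad\text{for all }K .
\]
\end{lemma}

\begin{proof}
Fix a smooth $\eta$ that equals $1$ near $0$ and vanishes on $[\frac12,\infty)$. On each $K$, let $w_0$ be the sum over $z\in Z\cap K$ of $\eta(|x-z|)$ times the Taylor polynomial of degree $M$ of $v|_K$ at $z$. By Lemma \ref{lem:jet}, $w_0$ satisfies the stated bound even in $C^{M+3}(K)$.

For an elementwise smooth $f$, and on an element whose left edge lies on $x_1=a$, put
\[
T_1f(x)=\eta(x_1-a)\big([f](x_2)+(x_1-a)[\partial_1f](x_2)\big),
\]
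where the jumps are right minus left. Define $T_2$ in the same way from the lower edges. Let
\[
f_0=v-w_0,\qquad f_1=f_0-T_1f_0,\qquad f_2=f_1-T_2f_1,\qquad w=v-f_2 .
\]
In each row of elements, $f_1$ and $\partial_2f_1$ are $C^1$ functions of $x_1$. Hence $T_2f_1$ is $C^1$ across vertical edges, and $f_2\in C^1(\mathbb R^2)$. If all derivatives of $f$ of order at most $M$ vanish at a vertex, in all four elements, the formulas show that the same holds for $T_1f$ and $T_2f$. So $f_2$ has this property on $Z$.

Finally, let $s=M+2$. The norm $\|T_if\|_{C^s(K)}$ is bounded by $C_s\cJ_s(f;\cdot)$ on the edge concerned. The jumps of $T_1f_0$ and $\partial_2T_1f_0$ across a horizontal edge have the form $\eta(x_1-a)(c_0+c_1(x_1-a))$, where $c_0,c_1$ are bounded by $C\cJ_1(f_0;\cdot)$ on the two adjacent vertical edges. This proves the bound for $w=w_0+T_1f_0+T_2f_1$.
\end{proof}

We need the following Carleman estimate \cite[Theorem 2.1 and Remark 2.2, with $A=I$, $\mu=1$]{NRT}. On the disc $B_\rho$ there is a weight $\varphi$ with $|x|/(e\rho)\le\varphi(x)\le|x|/\rho$ such that
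\begin{equation}\label{carl}
\tau^3\int\varphi^{-1-2\tau}|u|^2\le C\rho^4\int\varphi^{2-2\tau}|(\Delta+k^2)u|^2
\end{equation}
for all $\tau\ge C(1+(k_{\max}\rho)^{4/3})$ and all $u\in H^2$ supported in $B_\rho\setminus\{0\}$. Here $C$ is absolute.

\begin{lemma}\label{lem:loc}
There is a constant $C_0$ with the following property. Let $R\ge1$ be an integer, $M=\lceil C_0R^{4/3}\rceil$ and $L=110R$. If $Q(K,R)$ contains a vertex $z$ with $|\delta_z|\ge\delta$, where $0<\delta\le1$, then every $v\in V_p$ satisfies
\[
\|v\|_K\le C_R\,p^{3M+7}\delta^{-M-1}E(v;Q(K,L))^{1/2}+\tfrac12\max_{\dist(K',K)\le L}\|v\|_{K'} .
\]
\end{lemma}

\begin{proof}
Take $z$ as the origin. Put $\rho=100R$ and $X=\delta^{-M-1}\cJ_{M+2}(v;Q(K,L))$. Apply Lemma \ref{lem:corr} with $Z=\{z\}$, and set $u=v-w\in H^2_{\rm loc}$ and $f=(\Delta+k^2)u$. On each element $f=-(\Delta+k^2)w$. The derivatives of $f$ of order at most $M-2$ vanish at $0$, because those of $u$ vanish up to order $M$. Taylor's formula gives
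\[
|f(x)|\le C_RX|x|^{M-1}\quad\text{in }B_\rho .
\]

Let $\eta_\rho$ be a standard cut-off that equals $1$ on $B_{\rho/2}$ and is supported in $B_{3\rho/4}$. If $C_0$ is large, \eqref{carl} holds with $\tau=M$. It applies to $\eta_\rho u$: since $u=O(|x|^{M+1})$ and $\nabla u=O(|x|^M)$, the error made by cutting out a disc around $0$ tends to zero with its radius.

We have $\varphi\le1/25$ on $B_{4R}$ and $\varphi\ge2/25$ outside $B_{\rho/2}$. By interior regularity, $\|[\Delta,\eta_\rho]u\|_{L^2}\le C\rho^{-1}(\|u\|_{L^2(B_\rho)}+\|f\|_{L^2(B_\rho)})$. Thus
\[
\|u\|_{L^2(B_{4R})}\le CR\,2^{-M}\|u\|_{L^2(B_\rho)}+C_RX,
\]
with $C$ independent of $R$ and $M$. Using interior regularity on $K$ and the bound for $w$, we get
\[
\|v\|_K\le CR^2\,2^{-M}\max_{\dist(K',K)\le L}\|v\|_{K'}+C_RX .
\]
Choose $C_0$ so that $CR^22^{-M}\le\frac12$ for all $R\ge1$, and estimate $X$ by \eqref{JE}.
\end{proof}

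\section{Analysis of the coarse space and of the damping}

Fix $0<\eps\le1$. Since $M=O(R^{4/3})$ in Lemma \ref{lem:loc}, we can fix $R$ such that $12(M+1)\le\eps R^2$. Put $A_\eps=6M+14$. For $t\ge1$, call an element $K$ \emph{$t$-regular} if it has a vertex with $|\delta_z|\ge t^{-6}$ and if $Q(K,R)$ contains a vertex with $|\delta_z|\ge t^{-6/R^2}$. This property persists when $t$ increases.

\begin{lemma}\label{lem:reg}
(i) Under (D), there is $t_0$ such that all elements are $t_0$-regular. Under (R), a given element fails to be $t$-regular with probability at most $Ct^{-6}$.

(ii) Let $v\in V_p$ and $m\ge1$. Suppose that every element within distance $mL$ of $K$ on which $v\ne0$ is $t$-regular. Then
\[
\|v\|_K^2\le Cp^{A_\eps}t^\eps\sum_{j=1}^m2^{-j}E(v;Q(K,jL))+2\cdot4^{-m}\max_{\dist(K',K)\le mL}\|v\|_{K'}^2 .
\]
\end{lemma}

\begin{proof}
The case (D) of (i) is clear. Under (R), order any $l$ vertices lexicographically. The value of $k^2$ on the element to the upper right of $z$ enters $\delta_z$ with coefficient $1$, and it does not enter the mixed difference of any earlier vertex. By successive conditioning, all $l$ vertices satisfy $|\delta_z|<\delta$ with probability at most $(2b_0\delta)^l$. Taking $l=1$ and $l=R^2$ proves (i).

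For (ii), let $y_j=\max_{\dist(K',K)\le jL}\|v\|_{K'}$. Lemma \ref{lem:loc} and the choice of $R$ give
\[
y_{j-1}\le C(p^{A_\eps}t^\eps)^{1/2}E(v;Q(K,jL))^{1/2}+\tfrac12y_j,\qquad1\le j\le m .
\]
Iterate, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:count}
There is an exponent $A$, depending only on $k_{\min}$ and $k_{\max}$, such that for every $\Theta>1$, all $p$, $n$, $N$ and every interface $F$,
\[
\nu_F\le C_\Theta\,p^A\quad\text{under (D)},\qquad \mathbb E\,\nu_F\le C_\Theta\,p^A\quad\text{under (R)}.
\]
\end{theorem}

\begin{proof}
Take $\eps=1$. Let $D$ be one of $D^\pm$, with forms $S$ and $\bar S$. Assume first that $D$ does not touch $\partial\Omega$. Choose coordinates in which $D=(0,n)^2$ and $F$ consists of the $K_{0j}$ with $0<j<n$.

For $K=K_{ij}$ with $0\le i,j\le n$, put $b=\min(j,n-j)$ and $r_K=\max(i,b)$. Thus $r_K$ is the distance to the nearer end of $F$. Define
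\[
\chi_K=\min\{1,\max\{0,\,2-2i/b\}\}\ \text{ if }b\ge1,\qquad\chi_K=0\ \text{ if }b=0 .
\]
Then $\chi=1$ on $F$ and $\chi=0$ on all other cut elements. If $d_K\chi\ne0$, then $b/2-1\le i\le b+1$. If in addition $r_K\ge8$, it follows that
\begin{equation}\label{geom}
d_K\chi\le C/r_K,\qquad Q(K,r_K/4)\subset\bar D .
\end{equation}

Let $\rho_*$ be the largest $r_K\ge1$ for which $K$ is not $r_K$-regular, and $\rho_*=1$ if there is none. At most $Cr$ elements have $r_K=r\ge1$. By Lemma \ref{lem:reg}(i), $\rho_*\le C$ under (D). Under (R), $\mathbb P(\rho_*\ge t)\le Ct^{-4}$, and so $\mathbb E\rho_*^2\le C$. Put $\rho=\max(2\rho_*,C_1p^{A_1})$, with a large constant $C_1$ to be chosen.

Let $v$ be a minimizer for $\bar S(q)$, chosen linearly in $q$ and extended by zero. We require that $v=0$ on all elements with $r_K\le\rho$. These are at most $Cp\rho^2$ linear conditions on $q$.

Consider an element with $d_K\chi\ne0$ and $r=r_K>\rho$, and let $m=\lfloor r/(8L)\rfloor$. The elements $K'$ within distance $mL$ of $K$ satisfy $\rho_*<r_{K'}\le2r$, so they are $2r$-regular. By \eqref{geom}, $Q(K,mL+1)\subset\bar D$. Lemma \ref{lem:crude} therefore bounds the last term in Lemma \ref{lem:reg}(ii) by
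\[
2\cdot4^{-m}(Cpr^6)^{Cp}E(v;D).
\]
Since $r\ge C_1p^2$, this is at most $r^{-1}E(v;D)$ when $C_1$ is large. Hence
\[
(d_K\chi)^2\|v\|_K^2\le Cp^{A_1}\rho^{-1}\sum_{j=1}^m2^{-j}E(v;Q(K,jL))+Cr^{-3}E(v;D).
\]
A point lies in at most $Cj^2$ of the squares $Q(K,jL)$. Summing over $K$ and using \eqref{cut}, we find
\[
S(q)^{1/2}\le E(\chi v;D)^{1/2}\le\big(1+C(p^{A_1}/\rho)^{1/2}\big)\bar S(q)^{1/2}\le\Theta^{1/2}\bar S(q)^{1/2}
\]
if $C_1=C_1(\Theta)$ is large enough.

If $D$ touches $\partial\Omega$, it meets the same array of elements and the same argument applies. Indeed, $\chi v$ vanishes on the elements touching $\partial\Omega$, the boundary term of $v$ is nonnegative, and $v=0$ on an end element that belongs to $F$.

We have shown that $S^\pm\le\Theta\bar S^\pm$ on subspaces of codimension at most $Cp\rho_\pm^2$. Let $q=q^-+q^+$ be a linear minimizing decomposition for $\bar S^-:\bar S^+$. If $q^-$ and $q^+$ lie in these subspaces, then \eqref{par} gives $(S^-:S^+)(q)\le\Theta(\bar S^-:\bar S^+)(q)$. Hence $\nu_F\le Cp(\rho_-^2+\rho_+^2)$, and the theorem follows with $A=2A_1+1$.
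\end{proof}

Combined with \cite[Theorem 4.1]{PWS}, this gives a condition number at most $C\Theta$ with at most $C_\Theta p^A$ primal unknowns per subdomain, in expectation under (R). The same estimates have a less welcome consequence for the discrete solution.

\begin{theorem}\label{thm:damp}
(i) Under (D), $\gamma_p\ge cp^{-A_1}$. Under (R), for each $0<\eps\le1$, with probability at least $1-C_\eps N^{-4}$ we have $\gamma_p(\Omega)\ge c_\eps p^{-A_\eps}N^{-\eps}$ for all $p$.

(ii) In any medium and for any data $g$, let $\mathcal M(t)$ be the sum of $\|u_h\|_K^2$ over the elements of depth at least $t$. There is an integer $1\le\ell\le C\gamma_p(\Omega)^{-1/2}$ such that
\[
\mathcal M(j\ell)\le2^{-j}\mathcal M(0),\qquad j=0,1,2,\dots
\]
\end{theorem}

\begin{proof}
Under (D) take $t=t_0$. Under (R) take $t=N$; all elements of $\Omega$ are then $t$-regular with probability at least $1-CN^{-4}$. For a function $v$ admissible in the definition of the gap, let $m\to\infty$ in Lemma \ref{lem:reg}(ii) and sum over $K$. This proves (i).

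For (ii), let $t\ge0$ be an integer. Let $\chi$ be $0$ at depth at most $t$, be $1$ at depth at least $t+\ell$, and be linear in the depth in between. The function $\chi^2u_h$ vanishes on the boundary elements, so it is orthogonal to $u_h$ in the form $E(\cdot\,;\Omega)$. On each edge, apply the identity
\[
|\chi_1a-\chi_2b|^2-\operatorname{Re}\big((a-b)\overline{(\chi_1^2a-\chi_2^2b)}\big)=(\chi_1-\chi_2)^2\operatorname{Re}(a\bar b)
\]
to the two traces of $u_h$ and to the two traces of $\partial_{\bf n}u_h$. This yields
\[
\gamma_p(\Omega)\,\mathcal M(t+\ell)\le E(\chi u_h)\le C\ell^{-2}\mathcal M(t).
\]
Take $\ell=\lceil(2C/\gamma_p(\Omega))^{1/2}\rceil$.
\end{proof}

\section{Analysis of the sharp exponent}

The exponent has a simple origin. Polynomials of degree $p$ resolve a corner of a square down to the scale
\[
d=p^{-3/2}.
\]
A singularity of type $r^2\log r$ then leaves a jump of size $d^2$ on a segment of length $d$, whose energy is $d^5$. The error in the normal derivative is larger, but its leading part can be made continuous across the edges. We now prove both bounds.

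\subsection{Plane waves on one element}

Let $K$ be centred at $0$, and write $\zeta=x_1+ix_2$. Let $G$ be the Green function of $\mathbb C\setminus K$ with pole at infinity, and let $r_0$ be the distance to the corners of $K$. The exterior angles are $3\pi/2$, so the Schwarz--Christoffel formula gives, on bounded sets,
\begin{equation}\label{green}
c\,\dist(\zeta,K)\,r_0(\zeta)^{-1/3}\le G(\zeta)\le C\dist(\zeta,K)\,r_0(\zeta)^{-1/3}.
\end{equation}
A holomorphic polynomial $f$ of degree at most $p$ satisfies $|f|\le e^{pG}\|f\|_{C^0(K)}$, and $G\le C/p$ within distance $d$ of $K$. Cauchy's estimate gives Szeg\H o's inequality \cite{Sz}
\begin{equation}\label{szego}
\|f'\|_{C^0(K)}\le Cd^{-1}\|f\|_{C^0(K)} .
\end{equation}

We use the following facts on the Vekua operator $\cV$; see \cite{MHP}. It maps the harmonic functions in the interior of $K$ bijectively onto the solutions of $\Delta u+k_K^2u=0$. We have $\cV=I+T$ and $\cV^{-1}=I+T'$, where $T$ and $T'$ are of the form
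\[
\phi\mapsto\int_0^1m(x,t)\,\phi(tx)\,dt
\]
with kernels that are smooth on $K\times[0,1]$, uniformly for $k_K\le k_{\max}$. In particular both operators are bounded on every $C^m(K)$. Finally, with $J_j$ the Bessel function,
\[
\cV\big(r^{|j|}e^{ij\theta}\big)=|j|!\,(2/k_K)^{|j|}J_{|j|}(k_Kr)e^{ij\theta}.
\]

\begin{lemma}\label{lem:pw}
(i) For $v\in P_K$ and $m\ge1$, $\|v\|_{C^m(K)}\le C_md^{-m-1}\|v\|_{L^2(K)}$.

(ii) For each harmonic polynomial $\phi$ of degree at most $p/4$ there is $v\in P_K$ with $\|v-\cV\phi\|_{C^1(K)}\le C2^{-p}\|\phi\|_{C^0(K)}$.
\end{lemma}

\begin{proof}
By the Jacobi--Anger expansion, $\cV^{-1}P_K$ consists of the series
\[
\phi=\sum_{j\in\mathbb Z}b_j\frac{(ik_Kr/2)^{|j|}}{|j|!}e^{ij\theta}
\]
with an arbitrary $p$-periodic sequence $(b_j)$. For any series of this form, the Fourier coefficients on $r=\frac12$ give $|b_j|\le C^{|j|}|j|!\,\|\phi\|_{C^0}$. Its $j$th term has $C^m(K)$ norm at most $C_mC^{|j|}|b_j|/|j|!$.

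For (ii), extend the coefficients $b_j$, $|j|\le p/4$, periodically, with zeros in the remaining residue classes. The added terms have $|j|\ge3p/4$. Their total $C^1$ norm is at most $C^p\lfloor p/4\rfloor!/\lceil3p/4\rceil!$ times $\|\phi\|_{C^0}$, which proves (ii).

For (i), let $\phi=\cV^{-1}v$. Periodicity gives $|b_j|\le C^p\lfloor p/2\rfloor!\,\|\phi\|_{C^0}$ for all $j$. So the terms with $|j|>p$ have total $C^m$ norm at most $C_m\|\phi\|_{C^0}$. Apply \eqref{szego} to the derivatives with respect to $\zeta$ and $\bar\zeta$ of the remaining harmonic polynomial. This gives $\|\phi\|_{C^m}\le C_md^{1-m}\|\phi\|_{C^1}$, and the same inequality follows for $v$. Now take $t=cd$, with $c$ small, in the interpolation inequality $\|v\|_{C^1}\le C(t^{-2}\|v\|_{L^2}+t\|v\|_{C^2})$. We obtain $\|v\|_{C^1}\le Cd^{-2}\|v\|_{L^2}$, and (i) follows.
\end{proof}

Let $Z$ be a nonempty set of corners of $K$, and from now on let $r=\dist(\cdot,Z)$. For noninteger $\lambda>0$, let $\cR^\lambda(Z)$ be the class of functions that are smooth on $K\setminus Z$ and satisfy $|\partial^\alpha\phi|\le C_\alpha(1+r^{\lambda-|\alpha|})$ for all $\alpha$. Since $r(tx)\ge(1-t)/2$ and $r(x)\le r(tx)+1-t$, we have $r(tx)\ge c(r(x)+1-t)$ for $x\in K$ and $0\le t\le1$. Consequently
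\begin{equation}\label{ray}
T'\cR^\lambda(Z)\subset\cR^{\lambda+1}(Z),\qquad
\int_0^1\Big(1+\frac{r(tx)}s\Big)^{-j}dt\le C_j\,s\Big(1+\frac{r(x)}s\Big)^{1-j}
\end{equation}
for $s>0$ and $j\ge2$.

\begin{lemma}\label{lem:poly}
Let $0<\eps<1$, $\tau=p^{\eps-1}$ and $s=\tau^{3/2}$. Let $\phi\in\cR^\lambda(Z)$ be harmonic, where $1<\lambda<3$ and $\lambda\ne2$. For large $p$ there is a harmonic polynomial $\phi_p$ of degree at most $p/4$ such that, on $K$,
\[
|\phi-\phi_p|\le Cs^\lambda(1+r/s)^{-3},\qquad|\nabla(\phi-\phi_p)|\le Cs^{\lambda-1}(1+r/s)^{-4}.
\]
The constant depends on $\eps$, $\lambda$ and finitely many of the $C_\alpha$.
\end{lemma}

\begin{proof}
Let $f$ be either of the holomorphic functions $\partial_\zeta\phi$ and $\overline{\partial_{\bar\zeta}\phi}$, and put $\mu=\lambda-1$. It suffices to approximate $f$ by a polynomial of degree at most $p/4-1$ with error $Cs^\mu(1+r/s)^{-4}$. Indeed, this gives the gradient estimate. The other estimate follows from \eqref{ray} by integrating along rays, if we set $\phi_p(0)=\phi(0)$.

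Put $|\zeta|_K=2\max(|x_1|,|x_2|)$ and $\zeta^*=\zeta/|\zeta|_K^2$. On $1\le|\zeta|_K\le3$ this reflection is bi-Lipschitz, and it fixes $\partial K$. Let $\eta$ be a smooth cut-off that equals $1$ for $|\zeta|_K\le2$ and $0$ for $|\zeta|_K\ge3$. Extend $f$ continuously to the exterior of $K$ by
\[
\tilde f(\zeta)=\eta(\zeta)\sum_{j=0}^{12}f^{(j)}(\zeta^*)\frac{(\zeta-\zeta^*)^j}{j!}.
\]
The $\bar\partial$ derivative of the sum telescopes to $f^{(13)}(\zeta^*)(\zeta-\zeta^*)^{12}\,\bar\partial\zeta^*/12!$. Hence
\[
|\bar\partial\tilde f|\le Cr^{\mu-1}\big(\dist(\zeta,K)/r\big)^{12}.
\]
Let $U=K\cup\{G<\tau\}$. By \eqref{green} and $r_0\le r$, we have $\dist(\zeta,K)/r\le C(1+r/s)^{-2/3}$ in $U$. Thus
\begin{equation}\label{dbar}
|\bar\partial\tilde f|\le Cr^{\mu-1}(1+r/s)^{-8}\quad\text{in }U .
\end{equation}

Move each $z\in Z$ outward along the diagonal by a distance $C_2s$, to a point $z'$. If $C_2$ is large, \eqref{green} shows that $\dist(z',U)\ge s$. The polynomial $\Pi(\zeta)=\prod_{z\in Z}(\zeta-z')^4$ then satisfies $c(r+s)^4\le|\Pi|\le C(r+s)^4$ in $U$. The Cauchy--Pompeiu formula for $\Pi\tilde f$ reads
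\[
f(\zeta)=\frac1{\pi\Pi(\zeta)}\int_{\mathbb C\setminus K}\frac{\Pi(\xi)\,\bar\partial\tilde f(\xi)}{\zeta-\xi}\,dA(\xi),\qquad\zeta\in K .
\]

The function $|\xi|^{\mu-1}(1+|\xi|)^{-4}$ belongs to $L^1\cap L^q$ for some $q>2$. So \eqref{dbar} and a rescaling by $s$ bound the integral over $U\setminus K$ by $Cs^{4+\mu}$. This part contributes at most $Cs^\mu(1+r/s)^{-4}$ to $f$.

The remaining part of $f$ is holomorphic in $U$ and bounded there by $Cs^{-4}$. Its $j$th Faber coefficient is at most $Cs^{-4}e^{-j\tau}$, and the Faber polynomials of a convex set are bounded by $2$ on that set. Truncating the Faber series at degree $\lfloor p/4\rfloor-1$ leaves an error of at most $Cs^{-4}\tau^{-1}e^{-p\tau/8}$. This is bounded by $Cs^{\mu+4}$, because $p\tau=p^\eps$.
\end{proof}

\subsection{Approximation of solutions with cross points}

\begin{lemma}\label{lem:app}
Let $u\in H^2_{\rm loc}(\mathbb R^2)$ solve $\Delta u+k^2u=0$, and put $U_K=\|u\|_{L^2(Q(K,3))}$. For each $\eps>0$ and all $p\ge p_\eps$ there is $v\in V_p$ such that, for all $K$,
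\[
\|u-v\|_{L^2(K)}\le C_\eps p^{-1}U_K,\qquad E(v;\partial K)\le C_\eps p^{-15/2+\eps}U_K^2 .
\]
\end{lemma}

\begin{proof}
Assume $\eps\le\frac14$, put $\beta=3-\eps$, and take $s$ as in Lemma \ref{lem:poly}. All bounds on $K$ below are proportional to $\|u\|_{L^2(Q(K,2))}$, and we omit this factor.

\emph{Step 1: the leading singularity.} Take a vertex $z$ as the origin. Let $H_z$ equal $\operatorname{Im}(\zeta^2\log\zeta)$ in the first quadrant, and extend it to be odd in $x_1$ and in $x_2$. The function $H^*=H_z+\frac\pi2x_2^2\sgn(x_1x_2)$ vanishes on the axes. It is therefore $C^1$, and $\Delta H^*=\pi\sgn(x_1x_2)$. Near $z$,
\[
k^2=c_0+c_1\sgn x_1+c_2\sgn x_2+\tfrac14\delta_z\sgn(x_1x_2).
\]
Hence $\sigma=\frac12(c_0x_1^2+c_1x_1|x_1|+c_2x_2|x_2|)+\frac{\delta_z}{4\pi}H^*$ satisfies $\Delta\sigma=k^2$.

Since $u$ is locally Lipschitz, $\Delta(u+u(z)\sigma)=-k^2(u-u(z))=O(|x|)$. Subtracting from the Newton kernel its Taylor polynomial of degree two, we get
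\[
u+u(z)\sigma=P+w,\qquad w=O(|x|^\beta),
\]
where $P$ is a harmonic quadratic with $P(0)=u(z)$. The remainder solves $(\Delta+k^2)w=k^2(u(z)+u(z)\sigma-P)$. The elementwise derivatives of order $j$ of the right side are $O(|x|^{1-j})$. In a dyadic annulus the coefficient jumps only across disjoint straight segments. Tangential differentiation and the equation therefore give elementwise interior estimates of all orders. After rescaling they read $|\partial^\alpha w|\le C_\alpha|x|^{\beta-|\alpha|}$. The same estimates show that $u$ is elementwise smooth away from the vertices.

Let $Z$ be the set of all four corners of $K$, and let $c_z=-\delta_zu(z)/(4\pi)$. We have shown that
\[
u|_K-\sum_{z\in Z}c_zH_z\in\cR^\beta(Z).
\]
Moreover, $H_z$ is harmonic in $K$ and belongs to $\cR^{\beta-1}(\{z\})$.

\emph{Step 2: the approximation.} Since $u|_K\in\cR^{\beta-1}(Z)$, \eqref{ray} shows that
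\[
\cV^{-1}(u|_K)=\sum_{z\in Z}c_zH_z+\psi,
\]
where $\psi\in\cR^\beta(Z)$ is harmonic. Approximate $\psi$ by Lemma \ref{lem:poly} with $\lambda=\beta$, and call the error $e_\psi$. For each vertex $z$, approximate $H_z$ on the element to its upper right by Lemma \ref{lem:poly}, with $\lambda=\beta-1$ and the single corner $z$. On the other three elements at $z$, use the odd reflections of this polynomial. The resulting error $e_z$ is odd across both mesh lines through $z$.

Put $e=\sum_zc_ze_z+e_\psi$ on $K$. By Lemma \ref{lem:pw}(ii) there is $v|_K\in P_K$ with
\[
u-v=e+Te+O(2^{-p})\quad\text{in }C^1(K).
\]
Lemma \ref{lem:poly} and \eqref{ray} give $|Te|+|\nabla Te|\le Cs^{\beta-1}(1+r/s)^{-2}$. Therefore
\begin{equation}\label{err}
|u-v|+\Big|\nabla\Big(u-v-\sum_{z\in Z}c_ze_z\Big)\Big|\le Cs^{\beta-1}(1+r/s)^{-2}\quad\text{on }K .
\end{equation}
This implies the $L^2$ estimate.

\emph{Step 3: the jumps.} The solution $u$ has no jumps. The square of the right side of \eqref{err} has integral at most $Cs^{2\beta-1}$ over an edge. It remains to consider $c_z\partial_{\bf n}e_z$. On an edge that does not contain $z$, it is $O(s^{\beta+2})$. Across an edge that contains $z$, the function $e_z$ is odd, so its normal derivative has no jump. Hence
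\[
E(v;\partial K)\le Cs^{2\beta-1}U_K^2=Cp^{-\frac32(1-\eps)(5-2\eps)}U_K^2 .
\]
Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The gap}

The sharp lower bound uses only the values at the vertices. It needs the following condition, which concerns the medium alone and does not involve $p$.
\begin{description}
\item[(O)] $\|u\|_{H^2(\mathbb R^2)}\le C\|(\Delta+k^2)u\|_{L^2(\mathbb R^2)}$ for all compactly supported $u\in H^2(\mathbb R^2)$ that vanish at every vertex.
\end{description}
Constants may now depend on the one in (O). A \emph{Bloch wave} of a periodic medium is a nonzero quasiperiodic solution with real quasimomentum.

\begin{lemma}\label{lem:obs}
Condition (O) holds if $k_{\max}\le2$. For any $k_{\max}$, it holds if the medium is periodic and no Bloch wave vanishes at every vertex.
\end{lemma}

\begin{proof}
Translate the vertices to $\mathbb Z^2$. For $\xi\in[-\pi,\pi]^2$ and $m\in\mathbb Z^2$, put $\xi_m=\xi+2\pi m$. Poisson summation gives $\hat u(\xi)=-\sum_{m\ne0}\hat u(\xi_m)$. Separating the four axial neighbours, the four diagonal neighbours and the rest, we find
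\[
\pi^4\sum_{m\ne0}|\xi_m|^{-4}\le2\Big(1+\frac1{16}\Big)+1+\sum_{j\ge2}\frac{8j}{(2j-1)^4}<4 .
\]
The Cauchy--Schwarz inequality and $|\xi_m|\ge\pi$ for $m\ne0$ then give $\|u\|_{L^2}^2\le5\pi^{-4}\|\Delta u\|_{L^2}^2$. If $k_{\max}\le2$, then $\|k^2u\|_{L^2}^2\le80\pi^{-4}\|\Delta u\|_{L^2}^2$. Since $80<\pi^4$, (O) follows.

In the periodic case, the Floquet components of $u$ vanish at the vertices. So it suffices to prove the inequality on a period cell for quasiperiodic functions, uniformly in the quasimomentum. Suppose that it fails, and take a sequence normalized in $H^2$ whose residuals tend to zero. Along a subsequence the quasimomenta converge and the functions converge in $L^2_{\rm loc}$, hence in $H^2_{\rm loc}$. The limit is a Bloch wave that vanishes at every vertex, a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\eps>0$.

(i) If (D) and (O) hold, then $\gamma_p\ge c_\eps\,p^{-15/2-\eps}$ for all $p$.

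(ii) If $\Delta u+k^2u=0$ has a nonzero bounded solution in the plane, then $\gamma_p\le C_\eps\,p^{-15/2+\eps}$ for all $p$.

Both statements remain true with $\|v\|_{L^2(K)}$ in place of $\|v\|_K$ in \eqref{gap}.
\end{theorem}

\begin{proof}
(i) Let $v\in V_p$ have compact support. Apply Lemma \ref{lem:corr} with $M=0$ and with $Z$ the set of all vertices. Condition (O) applies to $v-w$, and elementwise $(\Delta+k^2)(v-w)=-(\Delta+k^2)w$. Hence
\[
\sum_K\|v\|_K^2\le C\sum_e\big(\|[v]\|_{C^2(e)}^2+\|[\partial_{\bf n}v]\|_{C^2(e)}^2\big).
\]
Let $f$ be either jump on the edge $e=K\cap K'$. For $0<t\le1$ and $m\ge3$,
\[
\|f\|_{C^2(e)}\le C_m\big(t^{-5/2}\|f\|_{L^2(e)}+t^{m-2}\|f\|_{C^m(e)}\big).
\]
By Lemma \ref{lem:pw}(i), $\|f\|_{C^m(e)}\le C_md^{-m-2}(\|v\|_K+\|v\|_{K'})$. Take $t=d^{1+\eps'}$ with $\eps'=2\eps/15$, and take $m$ such that $\eps'(m-2)\ge5$. Then
\[
\sum_K\|v\|_K^2\le C_\eps d^{-5(1+\eps')}E(v)+C_\eps d^2\sum_K\|v\|_K^2 .
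\]
For large $p$ the last term can be absorbed, and $d^{5(1+\eps')}=p^{-15/2-\eps}$. The remaining values of $p$ are covered by Theorem \ref{thm:damp}(i).

(ii) We may assume that $p$ is large. Since $u$ is bounded and nonzero, there are arbitrarily large integers $\rho$ with $\|u\|_{L^2(Q(0,4\rho))}\le5\|u\|_{L^2(Q(0,\rho))}$. Take $v$ from Lemma \ref{lem:app}. Let $\chi$ equal $1$ on the elements meeting $Q(0,\rho)$ and vanish outside $Q(0,3\rho)$, with $d_K\chi\le C/\rho$. Lemma \ref{lem:pw}(i) gives $\|v\|_K^2\le Cp^9U_K^2$. By \eqref{cut}, applied on $Q(0,3\rho+1)$,
\[
E(\chi v)\le C_\eps\big(p^{-15/2+\eps}+p^9\rho^{-2}\big)\|u\|^2_{L^2(Q(0,\rho))}.
\]
On the other hand, $\|\chi v\|_{L^2}\ge(1-C_\eps p^{-1})\|u\|_{L^2(Q(0,\rho))}$. Let $\rho\to\infty$.

We have proved (i) with the larger of the two norms and (ii) with the smaller, which gives the last assertion.
\end{proof}

\begin{corollary}\label{cor}
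Let the medium be periodic, satisfy (D) and (O), and have a Bloch wave $u$. This holds for every checkerboard with two distinct values of $k$ in $(0,2]$. Then
\[
\gamma_p=p^{-15/2+o(1)}\qquad\text{as }p\to\infty .
\]
Moreover, let $g=(\partial_{\bf n}+ik)u$ in \eqref{model}. If $\|u-u_h\|_{L^2(\Omega)}\le\frac14\|u\|_{L^2(\Omega)}$, then for every $\eps>0$
\[
p\ge c_\eps N^{4/15-\eps},
\]
where $c_\eps>0$ may depend on the medium and on $u$, but not on $N$.
\end{corollary}

\begin{proof}
A checkerboard satisfies (D), and it satisfies (O) by Lemma \ref{lem:obs}. Let $\lambda(\xi)$ be the lowest eigenvalue of $-\Delta u=\lambda k^2u$ with quasimomentum $\xi$, for the lattice generated by $(1,1)$ and $(1,-1)$. Then $\lambda(0)=0$. For $\xi=(\pi,0)$ all admissible frequencies have modulus at least $\pi$, so $\lambda(\xi)\ge\pi^2/4>1$. By continuity $\lambda(\xi)=1$ for some $\xi$, which gives a Bloch wave.

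The formula for $\gamma_p$ follows from Theorem \ref{thm:sharp}. For the second statement we may assume that $N$ is large. Let $\Omega'$ be the union of the elements of depth at least $N/8$. Since $|u|$ is periodic, $\|u\|_{L^2(\Omega')}\ge\frac12\|u\|_{L^2(\Omega)}$. The assumed accuracy gives $\|u_h\|_{L^2(\Omega')}\ge\frac15\|u_h\|_{L^2(\Omega)}>0$. By Theorem \ref{thm:damp}(ii) and Lemma \ref{lem:pw}(i),
\[
\tfrac1{25}\|u_h\|_{L^2(\Omega)}^2\le\mathcal M(N/8)\le Cp^9\,2^{-N/(8\ell)}\|u_h\|_{L^2(\Omega)}^2 .
\]
Thus $N\le C\ell\log(2p)$. Since $\ell\le C\gamma_p^{-1/2}$, Theorem \ref{thm:sharp}(i) gives $N\le C_\eps p^{15/4+\eps}$.
\end{proof}

\section{Conclusions}

In the media (D) and (R), cross points make the PWLS form coercive in the interior, with a constant that degenerates only algebraically in $p$. As a result the adaptive deluxe BDDC coarse space has a size independent of the frequency at fixed $p$, in agreement with the behaviour observed in \cite{PWS} for a random medium. The same coercivity damps the discrete solution. In a checkerboard with $\kappa h\le2$ the damping length is at most $p^{15/4+o(1)}$ elements, although the medium carries undamped waves. A small adaptive coarse space can therefore be a sign that the discretization has stopped transmitting waves.

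The analysis has several limits. The exponent $A$ is not optimized, the constants are not computed, and the elements in \cite{PWS} are rectangles, so we do not predict the numbers in the tables there. We do not determine the sharp exponent under (R), and in that case we make no claim about the decay of the exact solution. The condition on $p$ in Corollary \ref{cor} is proved to be necessary, not sufficient. A natural next step is to add the corner singularities of Section 5.2 to the local spaces and to study how the gap and the coarse space change.

\end{document}
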